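# Universality of generative model representations in the data kernel perspective space

Claude

*Autonomous unpublished manuscript*

## Abstract

The data kernel perspective space represents generative models by the configuration in $\mathbb R^d$ that minimizes raw stress against the distances between their mean responses. Its sample version is known to be consistent. We determine which rates of convergence can lie behind this consistency. Our main result is a universality theorem: for every $d\ge2$, any strict local minimum of a polynomial occurs, to any prescribed order, as the unique global minimum of raw stress for a Euclidean dissimilarity matrix. The optimal rates in the number $r$ of replicates are therefore exactly $r^{-1/(2\beta-2)}$, where $\beta$ ranges over the growth exponents of polynomials. With $n$ models, the best possible rate can be as slow as $r^{-O(1/n)}$. The same construction shows that least squares multidimensional scaling of integer points is $\exists\mathbb R$-complete in every fixed dimension $d\ge2$.

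## 1 Introduction

Generative models can be compared without access to their weights. One presents the same queries to every model, embeds the responses, and applies multidimensional scaling to the distances between the averaged embeddings. The resulting configuration is the *data kernel perspective space* (DKPS). It has been used to follow interacting language models [11] and to predict benchmark scores [12]. Acharyya, Trosset, Priebe and Helm [1], building on [21], showed that its raw stress estimate is consistent along subsequences. They identify concentration inequalities and limit laws as the next results needed for inference.

In this paper we determine what form such results can take. We consider three questions in turn: i) the shape of raw stress near its global minimum; ii) the number of replicates needed to estimate the minimizer; and iii) the difficulty of computing it. Raw stress gives every pair the same weight, and the dissimilarities in the DKPS are exactly Euclidean. We show that, despite both restrictions, it is as complicated in each respect as the minimization of general polynomials.

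Two lines of earlier work are relevant. The first is the asymptotic theory of multidimensional scaling. For classical scaling there are central limit theorems [17], confidence sets [23], and concentration bounds for the DKPS when the population configuration has rank $d$ [2]. There an eigenvalue gap gives both uniqueness and smooth dependence on the data. For raw stress we show that uniqueness guarantees no particular Hölder exponent. The closest statistical analogue is the slow, or *smeary*, convergence of Fréchet means on circles and spheres [10, 13].

The second line concerns universality and hardness in geometry, beginning with Mnëv [18]. Planar linkages are universal [15], and their realizability is $\exists\mathbb R$-complete [19]. A linkage is a stress problem in which most pairs have weight zero, so that its parts can move freely. That device is unavailable when every pair counts equally. Raw stress is NP-hard for $d=1$ and general dissimilarities [3], and the differently weighted Kamada–Kawai criterion is also NP-hard [8]. We know of no earlier hardness result for unweighted raw stress with Euclidean input and $d\ge2$. Benign-landscape results such as [5] concern a different, squared criterion.

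Section 2 reviews raw stress and Section 3 describes the setting. Section 4 states the results, Section 5 illustrates the mechanism, and Section 6 discusses their scope. All proofs are in Appendix A.

**Contribution.** We prove a universality theorem for raw stress with Euclidean dissimilarities. From it we classify the optimal rates for estimating a unique perspective space and obtain non-Gaussian limit laws. An exact version of the construction determines the computational complexity of raw stress embedding.

## 2 Preliminaries

### 2.1 Notations

A configuration is a matrix $Z\in\mathbb R^{n\times d}$ with rows $z_i$. We write $E_{ij}(Z)=\|z_i-z_j\|$. Both $E(Z)$ and dissimilarity matrices are regarded as vectors indexed by pairs $i<j$. Unmarked norms are Euclidean or Frobenius. The $N$-jet of a function is its Taylor polynomial of order $N$ at the origin.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over $\mathbb R$. It contains NP [20].

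### 2.2 Multidimensional scaling by raw stress embedding

Kruskal's raw stress [16] is
$$\sigma_\Delta(Z)=\sum_{i<j}\big(E_{ij}(Z)-\Delta_{ij}\big)^2,$$
and $\mathrm{MDS}(\Delta)$ is its set of global minimizers. We call a minimizer $\psi$ *unique* if all minimizers are isometric to it. The set $\mathcal E=\{E(Z)\}$ is a closed cone. It is an analytic manifold near $E(Z)$ when the points of $Z$ are distinct and affinely span $\mathbb R^d$.

If $\psi$ is unique, then
$$g(t)=\min\{\sigma_\Delta(Z)-\sigma_\Delta(\psi):\|E(Z)-E(\psi)\|=t\}$$
is positive and semialgebraic. Hence $g(t)=(c+o(1))t^\beta$ as $t\downarrow0$, with $c>0$ and $\beta$ rational. Dilating $\psi$ shows that $\beta\ge2$. We call $\beta$ the *growth exponent* of $\Delta$.

Likewise, let $P$ be a polynomial with a strict local minimum $P(0)=0$. Its growth exponent, or Łojasiewicz exponent, is defined by $\min_{\|x\|=t}P(x)=(c+o(1))t^\beta$.

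## 3 Description of the setting

We follow [1]. Each of $n$ models answers each of $m$ queries $r$ times, independently. The rows of $\mu_i$ are the expected embedded responses of model $i$, and $\bar X_i$ is the corresponding matrix of sample means. Put
$$\Delta_{ij}=\tfrac1m\|\mu_i-\mu_j\|,\qquad D_{ij}=\tfrac1m\|\bar X_i-\bar X_j\|.$$
The DKPS is $\psi\in\mathrm{MDS}(\Delta)$, and its estimate is any $\widehat\psi\in\mathrm{MDS}(D)$. The models and queries are fixed, and $r\to\infty$. The *error* of an estimate $\widehat E$ is its distance to the set $E(\mathrm{MDS}(\Delta))$.

To exclude the obvious sources of bad behaviour, we call a collection *regular* if:

- each response is embedded as $\pm1$, with mean in $(-1,1)$;
- $\mu_1,\dots,\mu_n$ are affinely independent;
- the minimizer $\psi$ is unique.

After scaling, any affinely independent points with a unique minimizer form a regular collection, with one query per coordinate.

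## 4 Universality of model embeddings

### 4.1 Raw stress near its global minimum

**Theorem 1.** *Let $d\ge2$ and $N\in\mathbb N$. Let $P$ be a real polynomial on $\mathbb R^k$ with a strict local minimum $P(0)=0$. There are a regular collection, a constant $\kappa>0$, and analytic coordinates $(x,y)$ on $\mathcal E$ centred at $E(\psi)$, in which*
$$\sigma_\Delta=\sigma_\Delta(\psi)+\kappa P(x)+R(x)+\|y\|^2,\qquad R(x)=O(\|x\|^{N+1}).$$
*For $P(x)=x^{2j}$ and $N=2j$, the collection has at most $C_d\,j$ models.*

The coordinates $y$ describe deformations that raw stress resists in the usual quadratic way. In the remaining coordinates it can behave like any polynomial.

### 4.2 Rates of convergence and limit laws

The growth exponent determines the optimal rate. The following result is an instance of the modulus-of-continuity method of Donoho and Liu [9].

**Theorem 2.** *Consider a regular collection $\mu$ with growth exponent $\beta$. There are constants $c,C>0$, depending on the collection, with the following properties.*

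*(a) For all $r\ge1$ and $u\ge0$, with probability at least $1-e^{-u}$,*
$$\|E(\widehat\psi)-E(\psi)\|\le C\big((1+u)/r\big)^{1/(2\beta-2)}.$$

*(b) For all large $r$ there is a collection $\mu'$ with $\pm1$ responses and $\|\mu'-\mu\|\le r^{-1/2}$ such that every estimator has error at least $c\,r^{-1/(2\beta-2)}$ with probability at least $1/4$, under $\mu$ or under $\mu'$.*

Together with Theorem 1, this classifies the possible rates.

**Theorem 3.** *If $d=1$, every regular collection has $\beta=2$. If $d\ge2$, the growth exponents of regular collections are exactly the growth exponents of real polynomials at strict local minima.*

*Moreover, let $d\ge2$ and let $P$ be a positive definite form of degree $\beta\ge4$. There is a regular collection for which*
$$r^{1/(2\beta-2)}\big(E(\widehat\psi)-E(\psi)\big)\ \Longrightarrow\ A\,\operatorname*{arg\,min}_x\{P(x)-\langle G,x\rangle\},$$
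*where $A$ is an injective linear map and $G$ is a nondegenerate centred Gaussian vector.*

**Corollary 1.** *For every $d\ge2$ and $j\ge2$ there is a regular collection of at most $C_d\,j$ models whose optimal rate is $r^{-1/(4j-2)}$. The limit of its rescaled error is a fixed vector times the $(2j-1)$-th root of a Gaussian variable.*

Thus error $\varepsilon$ can require $\varepsilon^{-\Omega(n)}$ replicates as $\varepsilon\to0$, whichever estimator is used. No rate $r^{-\alpha}$ with $\alpha>0$ holds for all regular collections.

### 4.3 Computing the perspective space

**Theorem 4.** *Fix $d\ge2$. The following problem is $\exists\mathbb R$-complete: given $q$, distinct points $\phi_1,\dots,\phi_n\in\mathbb Z^q$ and a rational $S$, decide whether some $Z\in\mathbb R^{n\times d}$ satisfies*
$$\sum_{i<j}\big(\|z_i-z_j\|-\|\phi_i-\phi_j\|\big)^2<S.$$
*It is also $\exists\mathbb R$-hard to decide that a given rational configuration is not a global minimizer, and to decide that it is not a local minimizer.*

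In particular the problem is NP-hard, and it does not belong to NP unless $\mathrm{NP}=\exists\mathbb R$.

## 5 An illustration

This section is informal and is not used in the proofs. Place models on two concentric circles in orthogonal planes of $\mathbb R^4$, one much larger than the other. In the best planar embedding the large circle is reproduced almost exactly. The small circle sits at its centre, shrunk by a factor of about $2/3$. All dissimilarities between the circles are equal, so the small circle can turn freely. If the circles are replaced by regular $K$-gons, its resistance to turning is exponentially small in $K$.

Now perturb the dissimilarities between the circles by a small function of the angle between the two models. To first order, this adds to the stress any trigonometric polynomial we choose in the angle of rotation. With many nested circles we obtain any sum of functions of angle differences. Quadratic terms impose linear relations among the angles, and powers of linear forms then produce every polynomial.

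## 6 Discussion

Concentration inequalities for the raw stress DKPS exist, but their exponents range over a whole hierarchy. Bounded responses, distinct models and a unique perspective space do not imply a root-$r$ rate or asymptotic normality. Inference of that kind needs a further condition, such as a nondegenerate Hessian.

Our examples are engineered. They use widely separated scales, so the constants in Corollary 1 are very small, and we do not claim that typical collections behave this way. Theorem 4 concerns exact optimization and does not rule out approximation algorithms.

Three questions remain open. Can the growth exponent be superpolynomial in $n$? Does universality persist when the dimension $q$ of the input points is fixed? Can a finite Euclidean collection have infinitely many non-isometric minimizers?

## A Proofs of lemmas and theorems

We use two elementary facts. First, the stress depends linearly on the dissimilarities up to a constant, as in inverse scaling [7]:
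$$\sigma_{\Delta'}(Z)=\sigma_\Delta(Z)-2\langle\Delta'-\Delta,E(Z)\rangle+\text{const}.\tag{1}$$
Second, let $Y$ have distinct points, and put $c_{ij}=\Delta_{ij}/E_{ij}(Y)$ and $V=Z-Y$. Expanding squares gives
$$\sigma_\Delta(Z)-\sigma_\Delta(Y)-\langle\nabla\sigma_\Delta(Y),V\rangle=\sum_{i<j}\Big[(1-c_{ij})\|v_i-v_j\|^2+c_{ij}\big(E_{ij}(Z)-E_{ij}(Y)\big)^2\Big].\tag{2}$$
The first term on the right is the stress energy of rigidity theory [4].

### A.1 Nested rigid bodies

Fix $d\ge2$ and a large constant $C_0=C_0(d)$. The parameters are integers $L\ge2$, $K\ge C_0L$ divisible by $16$, and $\Lambda\ge2^{C_0n}$, with $n$ defined below. Put
$$R_a=\Lambda^a,\qquad \xi=\Lambda^{-1/(2L)},\qquad \eta=\Lambda^{-K/16}.$$
We write $x\lesssim y$ for $x\le n^Cy$. This $C$, and the constants in exponents $O(\cdot)$, depend only on $d$ and not on $C_0$. Since $n\ge L^2$, we have $\xi\le n^{-C_0/4}$.

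**Nodes and weights.** Identify the first two coordinates of $\mathbb R^d$ with $\mathbb C$, and call this *the plane*. Choose rational points $w_1,\dots,w_K$ on the unit circle, within $\Lambda^{-K}$ of the $K$-th roots of unity and invariant as a set under a quarter turn. Let $\lambda\in\mathbb R^K$ be the solution nearest to $(1/K,\dots,1/K)$ of
$$\sum_j\lambda_j=1,\qquad\sum_j\lambda_jw_j^l=0\quad(1\le l\le K/4).$$
For exact roots of unity, the corresponding real equations have orthogonal rows and are solved by the constant vector. Hence $\lambda$ exists and $|\lambda_j-1/K|\lesssim\Lambda^{-K}$. The weights are rational and equal at antipodal nodes. They integrate trigonometric polynomials of degree at most $K/4$ exactly.

**Bodies.** The *ring* of radius $\rho$ is $\{\rho w_j\}$, and its points inherit the weights $\lambda_j$. For $1\le a\le L$, the *body* $B_a$ consists of the nine rings of radii $R_a,2R_a,\dots,9R_a$. If $d\ge3$, the outer body $B_L$ also contains the *axis points*
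$$\pm(1+l/A)R_Le_k,\qquad 1\le l\le A:=9KL^2,\quad 3\le k\le d.$$
There are $n=9KL+2(d-2)A$ points in all. Put $I_a=B_1\cup\dots\cup B_a$. The *level* of a pair of points is the larger of their two body indices.

Let $Y(\theta)$ be obtained by rotating each $B_a$ through the angle $\theta_a$, with $\theta_L=0$. Let $\mathcal T$ consist of all configurations obtained by rotating or reflecting each inner body in the plane and then applying one isometry of $\mathbb R^d$. It is a closed submanifold.

Finally, put $c_L=1$ and $c_a=(1+\frac1{2a})c_{a+1}$. By induction,
$$1\le c_a\le L,\qquad ac_a+\tfrac12\sum_{b>a}c_b=L.\tag{3}$$

**Lemma 1.** *Let $X$ be a centred configuration of at most $n+1$ distinct points in $\mathbb R^p$, with norms at most $9R$ and smallest singular value at least $R$. Every configuration $Z$ in $\mathbb R^p$ is at distance $\lesssim\|E(Z)-E(X)\|$ from an isometric image of $X$. Moreover, $\|V\|\lesssim\|E'(X)V\|$ whenever $V$ is orthogonal to the infinitesimal isometries of $X$.*

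**Proof.** Centre $Z$ and put $\varepsilon=\|E(Z)-E(X)\|$. If $\varepsilon\ge R$, both configurations have norm $\lesssim\varepsilon$. Otherwise double centring gives $\|ZZ^T-XX^T\|\lesssim R\varepsilon$. Now apply [22, Lemma 5.4], which gives
$$\min_{O\in\mathcal O(p)}\|Z-XO\|^2\le\frac{\|ZZ^T-XX^T\|^2}{2(\sqrt2-1)R^2}.$$
For the second claim take $Z=X+tV$ and let $t\to0$. ∎

The next lemma reduces global minimization to the study of $\mathcal T$.

**Lemma 2.** *Suppose that $|\Delta_{ij}/E_{ij}(Y)-c_a|\le\sqrt\xi$ for every $Y\in\mathcal T$ and every pair of level $a$. Let $Z$ be any configuration and $Y$ a nearest point of $\mathcal T$. Then*
$$\sigma_\Delta(Z)\ge\sigma_\Delta(Y)+\langle\nabla\sigma_\Delta(Y),Z-Y\rangle+n^{-C}\|Z-Y\|^2\ge\sigma_\Delta(Y)-\Lambda\|\nabla\sigma_\Delta(Y)\|^2.$$

**Proof.** Apply an isometry so that the outer body of $Y$ is in its original position. Put $V=Z-Y$, $t=\|V\|$, $u_j=y_j/\|y_j\|$ and $f_{ij}=E_{ij}(Z)-E_{ij}(Y)$. Call a quantity *small* if it is $\lesssim\sqrt\xi\,t^2$. Let $b$ be the largest index with $R_b\le t\sqrt\Lambda$, or $b=1$ if there is none.

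In (2) we may replace $c_{ij}$ by $c_a$ at level $a$ with small error. At levels below $b$,
$$0\le\|v_i-v_j\|^2-f_{ij}^2\le4E_{ij}(Y)\|v_i-v_j\|\lesssim t^2/\sqrt\Lambda,$$
so there we may use $c_b$ instead.

Let $\bar v_a$ be the mean of $V$ over $I_a$, and let $W_a=\sum_{i\in I_a}\|v_i-\bar v_a\|^2$. Split $W_a=W_a^\parallel+W_a^\perp$ into components in and normal to the plane. The first terms of (2) now sum to
$$-\sum_{a=b}^{L-1}(c_a-c_{a+1})\,9Ka\,W_a=-\frac{9K}2\sum_{a=b}^{L-1}c_{a+1}W_a.\tag{4}$$

For $b\le a<L$, $i\in I_a$ and $j\in B_{a+1}$, we have $|f_{ij}-\langle u_j,v_j-v_i\rangle|\lesssim t/\sqrt\Lambda$. Also,
$$\sum_{i\in I_a}\langle u_j,v_j-v_i\rangle^2=\sum_{i\in I_a}\langle u_j,v_i-\bar v_a\rangle^2+|I_a|\langle u_j,v_j-\bar v_a\rangle^2.$$
Summed over the ring points $j\in B_{a+1}$, the first term on the right is $\frac{9K}2W_a^\parallel$. It enters (2) with coefficient $c_{a+1}$, so it cancels the planar part of (4). Summed over the axis points, it is $2AW_{L-1}^\perp$. Since $W_a^\perp\le W_{L-1}^\perp$, this exceeds the normal part of (4) in absolute value by at least $W_{L-1}^\perp$.

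Up to a small error, the right side of (2) is therefore at least
$$\varepsilon^2:=\sum_{i<j\in I_b}f_{ij}^2+\sum_{a>b}\sum_{i<j\in B_a}f_{ij}^2+\sum_{a=b}^{L-1}\sum_{j\in B_{a+1}}\langle u_j,v_j-\bar v_a\rangle^2+\mathbf 1_{b<L}W_{L-1}^\perp.$$
It remains to prove $t\lesssim\varepsilon':=\varepsilon+t/\sqrt\Lambda$, which implies $t\lesssim\varepsilon$. If $b=L$, this is Lemma 1.

Suppose $b<L$. The points of $Z$ in $I_{L-1}$ lie within $\varepsilon$ of the translate of the plane through their centroid $\bar v_{L-1}$. Project them onto it. For $a\ge b$ and $j\in B_{a+1}$, the third sum shows that $\|z_j-\bar v_a\|$ differs from $\|y_j\|$ by $\lesssim\varepsilon'$.

Apply Lemma 1 in the plane to $I_b$, and to $B_{a+1}$ together with $\bar v_a$ for $b\le a<L-1$. Apply it in $\mathbb R^d$ to $B_L$ together with $\bar v_{L-1}$. Up to errors $\lesssim\varepsilon'$, all bodies then have centroid $\bar v_{L-1}$, each inner body is a planar isometric copy of its original, and the outer body is its original transformed by some $O\in\mathcal O(d)$.

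Here $\|O-I\|\lesssim(t+\varepsilon')/R_L$. Applying $O$ to the inner copies as well moves them by $\lesssim(t+\varepsilon')/\Lambda$ and produces a point of $\mathcal T$. Since $Y$ is nearest, $t\lesssim\varepsilon'$. ∎

### A.2 Prescribing the stress on the rotations

For rings of radii $\rho<\rho'$ in different bodies, put
$$\chi(\gamma)=|\rho e^{\mathrm i\gamma}-\rho'|,\qquad\chi_1=\rho\,\partial_\rho\chi=\frac\chi2+\frac{\rho^2-\rho'^2}{2\chi},\qquad\chi_2=\rho'\partial_{\rho'}\chi=\chi-\chi_1.$$
Write $(h\star\chi)(\varphi)=\frac1{2\pi}\int_0^{2\pi}h(\gamma)\chi(\gamma+\varphi)\,d\gamma$. Direct differentiation shows that the fourteen functions
$$\chi^{13}\,\partial_\gamma^l\chi_\nu\qquad(0\le l\le6,\ \nu=1,2)\tag{5}$$
are trigonometric polynomials of degree at most $7$. Their coefficients are fixed rational polynomials in $(\rho,\rho')$, homogeneous of degree $14$.

A *program* $h$ assigns to each such pair of rings a function $T$ or $\chi^{13}T$, where $T$ is a real trigonometric polynomial of degree at most $K/8$. For $i$ on the inner ring and $j$ on the outer ring, put $[h]_{ij}=\lambda_i\lambda_jh(\arg(w_i/w_j))$. All other entries of $[h]$ are zero. Define
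$$U_h(Z)=\langle[h],E(Z)\rangle,\qquad F_h(\theta)=\sum_{\text{ring pairs}}(h\star\chi)(\theta_a-\theta_b),$$
where $a<b$ are the bodies containing the two rings. By (1), subtracting $\frac\eta2[h]$ from the dissimilarities adds $\eta U_h$ to the stress, up to a constant.

**Lemma 3.** *Let $h$ be supported on one pair of rings, and put $\varphi=\theta_a-\theta_b$. At $Y(\theta)$ the following hold, with holomorphic errors bounded by $\Lambda^{O(L)}\eta^2\|T\|_\infty$ on $|\operatorname{Im}\varphi|\le1$.*

1. *$U_h=(h\star\chi)(\varphi)$.*
2. *The derivative of $U_h$ in the angle of point $i$ is $\pm\lambda_i(h\star\chi)'(\varphi)$, with the plus sign on the inner ring.*
3. *Its derivative in the logarithm of the radius of point $i$ is $\lambda_i(h\star\chi_1)(\varphi)$ on the inner ring and $\lambda_i(h\star\chi_2)(\varphi)$ on the outer ring.*

*If $h=\chi^{13}T$, the errors are $O(\varphi^7)$ in 1 and 3, and $O(\varphi^6)$ in 2.*

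*Suppose instead that the bodies in a nonempty set $\mathcal A\subset\{1,\dots,L-1\}$ are reflected before being rotated. Then, with the same error bound, $U_h$ is the average over $\omega\in[0,2\pi]$ of $F_h$ with $\theta_a$ replaced by $\omega-\theta_a$ for $a\in\mathcal A$.*

**Proof.** Fix a point on one ring and sum over the other. Each quantity is then a quadrature sum for $T$ times a function that is holomorphic and bounded by $\Lambda^{O(L)}$ on $|\operatorname{Im}\gamma|\le\log(\Lambda/100)$. Truncating that function's Fourier series at degree $K/8$ makes the quadrature exact. The truncation costs $\Lambda^{O(L)}(100/\Lambda)^{K/8}=\Lambda^{O(L)}\eta^2$.

If $h=\chi^{13}T$, then by (5) the relevant $\varphi$-derivatives at $0$ are sums of trigonometric polynomials of degree at most $K/8+7\le K/4$. These are integrated exactly.

Reflecting both rings changes $\varphi$ to $-\varphi$. If only one is reflected, then $h$ depends on the difference of the two node angles and the distance depends on their sum. Applying the quadrature in both variables gives the product of the means of $h$ and $\chi$, which is the mean of $h\star\chi$. ∎

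**Lemma 4.** *Let $g_1,g_2$ be rational polynomials of degree at most $6$. There is a rational trigonometric polynomial $T$ of degree at most $7$ such that $(\chi^{13}T)\star\chi_\nu$ has $6$-jet $g_\nu$ for $\nu=1,2$. Its coefficients are at most $\Lambda^{O(L)}$ times the largest coefficient of $g_1,g_2$.*

**Proof.** The requirements prescribe the inner products of $T$ with the functions (5). It suffices to show that these are linearly independent. We can then take $T$ in their span and bound it by Cramer's rule, since $\rho,\rho'$ are integers and the system has fixed size.

Suppose that $\sum_l(\alpha_l\partial^l\chi+\alpha_l'\partial^l\chi^{-1})=0$. The function $u=\chi^2$ has simple zeros at $\pm\mathrm i\log(\rho'/\rho)$, where $u'$ takes opposite nonzero values. Let $l\ge0$ be maximal with $(\alpha_{l+1},\alpha_l')\ne0$. Multiply the relation by $u^{l+1/2}$ and evaluate at the two zeros. This gives $\alpha_{l+1}u'/2+\alpha'_l=0$ for both values of $u'$, a contradiction. Only $\alpha_0$ remains, and it must vanish too. ∎

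We now construct Euclidean dissimilarities under which the bodies turn almost freely.

**Lemma 5.** *In time polynomial in $n$ and $\log\Lambda$ one can construct $\Delta^0$, with every $\Delta^0_{ij}/E_{ij}(Y(0))$ rational, such that:*

*(a) Every $\Delta$ with $\|\Delta-\Delta^0\|_\infty\le1$ is the distance matrix of affinely independent points and satisfies the hypothesis of Lemma 2.*

*(b) Both $|\sigma_{\Delta^0}(Y)-\sigma_{\Delta^0}(Y(0))|$ and $\|\nabla\sigma_{\Delta^0}(Y)\|$ are at most $\Lambda^{O(L)}\eta^2$. This holds on $\mathcal T$, and for the holomorphic extensions to $Y(\theta)$ with $|\operatorname{Im}\theta_a|\le1/2$.*

*(c) At $Y(\theta)$ with $\theta\in[-\pi,\pi]^{L-1}$, these two bounds hold with the additional factors $\|\theta\|^7$ and $\|\theta\|^6$, respectively.*

**Proof.** *Step 1: dissimilarities within a body.* We thicken each body slightly, so that later perturbations stay Euclidean, without creating any force. In this step use exact roots of unity.

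Let $z_i$ be the points of $B_a$, and adjoin $z_0=0$. For vectors $v_i$ in the span of $B_a$, with $v_0=0$, put
$$\nu_{ij}=\frac{R_a^2-\langle z_i-z_j,v_i-v_j\rangle}{\|z_i-z_j\|}.$$
Let $v$ be the minimizer of least norm of $\sum_{i<j\in B_a}\nu_{ij}^2+|I_{a-1}|\sum_i\nu_{i0}^2$. It respects the symmetries of $B_a$ and is orthogonal to its infinitesimal isometries. Thus $\nu_{i0}$ is constant on each ring, and Lemma 1 gives $\|v\|\lesssim R_a$. The normal equations are
$$\sum_{j\in B_a\setminus\{i\}}\nu_{ij}\frac{z_i-z_j}{\|z_i-z_j\|}+|I_{a-1}|\,\nu_{i0}\frac{z_i}{\|z_i\|}=0.\tag{6}$$

Put $\tau_a=\xi^a$, and note that $\Lambda^{-1}\le\xi\tau_a$. Define $\delta_{ij}=c_a(\|z_i-z_j\|+\tau_a\nu_{ij})$ for distinct $i,j\in B_a\cup\{0\}$. With $x_i=z_i-\tau_av_i$,
$$\big|\delta_{ij}^2-c_a^2\big(\|x_i-x_j\|^2+2\tau_aR_a^2\big)\big|\lesssim\tau_a^2R_a^2.\tag{7}$$

Now return to the rational nodes. Round each $\delta_{i0}$ to an integer. Within $B_a$, choose $\Delta_{ij}$ with $|\Delta_{ij}-\delta_{ij}|\le1$ and $\Delta_{ij}/E_{ij}(Y(0))$ rational. Keep $\delta_{i0}$ constant on each ring, and keep the antipodal symmetry.

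*Step 2: dissimilarities between bodies.* For $j$ in the outer of the two bodies, we make $\Delta_{ij}$ close to $\delta_{j0}$.

If $j$ is an axis point, choose a value within $1$ of $\delta_{j0}$ whose ratio to $E_{ij}(Y(0))$ is rational. Use the same value along each inner ring and for opposite axis points.

For a pair of rings, start with
$$T(\gamma)=\delta_{j0}\,\rho'^{-13}\Big|\sum_{l=0}^{K/8}\binom{-13/2}{l}\big(-\rho e^{\mathrm i\gamma}/\rho'\big)^l\Big|^2.$$
Then $\chi^{13}T$ is within $\Lambda^{O(L)}\eta^2$ of the constant $\delta_{j0}$. The Taylor coefficients of orders $1,\dots,6$ of $(\chi^{13}T)\star\chi_\nu$ are therefore at most $\Lambda^{O(L)}\eta^2$, and they are rational by (5). Remove them with Lemma 4. Call the corrected program $h^0$, and put $\Delta_{ij}=K^2[h^0]_{ij}$.

*Step 3: exact equilibrium.* At $Y(0)$, half the gradient at $i\in B_a$ is
$$nz_i-\sum_{j\ne i}\Delta_{ij}\frac{z_i-z_j}{\|z_i-z_j\|}.$$
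By (6), the points of $I_a$ contribute $c_a|I_a|z_i$ to the sum, with error $\lesssim R_a/\Lambda$. For $j\in B_b$ with $b>a$, put $u_j=z_j/\|z_j\|$. Then
$$\frac{z_i-z_j}{\|z_i-z_j\|}=-u_j+\frac{(I-u_ju_j^T)z_i}{\|z_j\|}+O(R_a^2/R_b^2).$$
The terms $\delta_{j0}u_j$ cancel in antipodal pairs, and $|\delta_{j0}/\|z_j\|-c_b|\lesssim\tau_b\le\xi\tau_a$. Up to errors $\lesssim\xi\tau_aR_a$, the rings of $B_b$ therefore contribute $\frac{9K}2c_bz_i$, and each axis point contributes $z_i$. By (3), the gradient on $B_a$ is $\lesssim\xi\tau_aR_a$.

This gradient lies in the span of $B_a$ and sums to zero over $B_a$, by symmetry. Its torque on an inner body is $\partial_{\theta_a}\sigma_\Delta(Y(\theta))$ at $\theta=0$, which vanishes exactly by Step 2 and Lemma 3. Its torque on $B_L$ then vanishes because the stress is invariant under isometries.

On each body, the gradient is thus orthogonal to the infinitesimal isometries. By Lemma 1 and (1), it is cancelled exactly by adding $E'(B_a)V$ to the dissimilarities within $B_a$, for some $V$ with $\|V\|\lesssim\xi\tau_aR_a$. The equations for $V$ are linear and rational. The result is $\Delta^0$, and $\nabla\sigma_{\Delta^0}(Y(0))=0$.

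The computations consist of rational linear algebra, rounding, and the polynomially conditioned least squares problems of Step 1. They take polynomial time.

*Step 4: verification.* For (a), the ratios in Lemma 2 differ from $c_a$ by $\lesssim\xi$. Put
$$\Gamma_{ij}=\tfrac12(\delta_{i0}^2+\delta_{j0}^2-\Delta_{ij}^2),$$
and divide the rows and columns belonging to $B_a$ by $R_a$. By (7), the $a$-th diagonal block is at least $\tau_aI$, up to an error $\lesssim\xi\tau_a$. The entries outside these blocks are $\lesssim\Lambda^{-1}$, while $\tau_a\ge\Lambda^{-1/2}$. Hence $\Gamma$ is positive definite. It is the Gram matrix of linearly independent points with distances $\Delta$.

For (b) and (c), note that $\|E(Y)\|^2$ is constant on $\mathcal T$. So are the distances within bodies and the distances to axis points. Their contributions to the gradient are constant in frames that move with the bodies. The only remaining term of the stress is $-2K^2U_{h^0}$.

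Replacing $h^0$ by the constants $\delta_{j0}$ costs $\Lambda^{O(L)}\eta^2$. For a constant program, the quadrature estimates of Lemma 3 hold whatever the orientation of the rings, and their main terms are constant. Since the gradient vanishes at $Y(0)$, this proves (b). The exact jets in Step 2 and Lemma 3 give the orders of vanishing in (c), and Cauchy's estimates give the stated bounds. ∎

### A.3 Raw stress near its global minimum

**Proof of Theorem 1.** Increase $N$ so that it is at least the degree and the growth exponent of $P$.

*Step 1: a function of angle differences.* Choose linear forms $\ell_1,\dots,\ell_{L-1}$ on $\mathbb R^k$ whose $j$-th powers span the forms of degree $j$, for each $j\le N$. Such forms exist by polarization, and one suffices when $k=1$. Write $\ell=(\ell_a)$.

The squared distance from $\theta$ to the range of $\ell$ is a linear combination of the $(\theta_a-\theta_b)^2$, $a<b\le L$. Replace each square by the polynomial of degree at most $N+1$ in $\sin(\theta_a-\theta_b)$ with the same $(N+1)$-jet. Call the result $Q$. For polynomials $u_a$ of degree at most $N$ without constant term, put
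$$F^u(\theta)=Q(\theta)+\sum_au_a(\sin\theta_a).$$

For a function $F$ near $F^0$, define its *reduction* by $x\mapsto\min_yF(\ell(x)+y)$, over small $y$ orthogonal to the range of $\ell$. Let $J(F)$ be the $N$-jet of the reduction without its constant term.

Then $J(F^0)=0$. The derivative of $u\mapsto J(F^u)$ at $0$ sends $\dot u$ to the $N$-jet of $\sum_a\dot u_a(\sin\ell_a(x))$, so it is onto. The same holds when linear terms are omitted on both sides. For small $\kappa_0>0$ there is therefore a small $u^*$ without linear terms such that $J(F^{u^*})=\kappa_0P$, and $u\mapsto J(F^u)$ is a submersion at $u^*$.

Since $N$ is at least the growth exponent of $P$, the origin is a strict local minimizer of $F^{u^*}$. Add to every $F^u$ the same large multiple of $\sum_a(1-\cos\theta_a)^N$, so that $0$ becomes the only global minimizer of $F^{u^*}$ on the torus. The added term vanishes to order at least $N+2$. It changes neither $J(F^{u^*})$ nor the derivative at $u^*$.

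*Step 2: approximate realization.* Take $K$ to be a large constant multiple of $LN$, and let $\Lambda\to\infty$. All estimates below are uniform for $u$ near $u^*$.

The function $F^u$ is a sum of trigonometric polynomials of degree at most $N+1$ in the differences $\theta_a-\theta_b$. The $j$-th Fourier coefficient of $\chi$ is
$$(1+o(1))\,\rho'\binom{1/2}{|j|}(-\rho/\rho')^{|j|}.$$
Dividing by these coefficients gives a program $h$, affine in $u$, with $F_h=F^u$ and $\|h\|_\infty\le\Lambda^{O(LN)}$. Put $\Delta=\Delta^0-\frac\eta2[h]$, so that Lemma 5(a) applies.

Let $\mathcal N$ be the space of displacements $v$ that are orthogonal on $B_L$ to its infinitesimal isometries, and orthogonal on each inner body to its infinitesimal rotation in the plane. Let $Z(\theta,v)$ be $Y(0)+v$ with body $a$ rotated through $\theta_a$. The function $S(\theta,v)=\sigma_\Delta(Z(\theta,v))$ is holomorphic and bounded by $\Lambda^{O(L)}$ for $|\operatorname{Im}\theta_a|\le1/2$ and $\|v\|\le1$. Lemmas 3 and 5 give
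$$S(\theta,0)=\text{const}+\eta F^u(\theta)+O(\Lambda^{O(LN)}\eta^2),\qquad\|\nabla\sigma_\Delta(Y(\theta))\|\le\Lambda^{O(LN)}\eta.\tag{8}$$

We claim that $\partial_v^2S(\theta,0)\succeq\Lambda^{-1}I$ on $\mathcal N$ for real $\theta$. Let $H$ be the Hessian of $\sigma_\Delta$ at $Y(\theta)$. By Lemma 2, $H\succeq n^{-C}I$ on the normal space of $\mathcal T$. For a tangent vector $X$, the vector $HX$ is a derivative of the gradient along $\mathcal T$. By (8), Cauchy's estimate and invariance under isometries, $\|HX\|\le\Lambda^{O(LN)}\eta\|X\|$.

It remains to check that $\|v\|\lesssim\|v-X\|$ for every tangent $X$ and every $v\in\mathcal N$, rotated with the bodies. Let $X'$ be the global infinitesimal isometry that agrees with $X$ on $B_L$. Orthogonality on $B_L$ gives $\|X'\|\lesssim\|v-X\|$, and $X-X'$ is orthogonal to $v$. This proves the claim.

For a suitable constant $C$, the contraction principle now gives a unique critical point $v(\theta)$ of $S(\theta,\cdot)$ in $\|v\|\le\Lambda^{-CL}$. It is holomorphic for $|\operatorname{Im}\theta_a|\le\Lambda^{-CL}$, and
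$$\|v(\theta)\|\le\Lambda^{O(LN)}\eta,\qquad|S(\theta,v(\theta))-S(\theta,0)|\le\Lambda^{O(LN)}\eta^2.$$
Put $F^u_\Lambda(\theta)=\eta^{-1}(S(\theta,v(\theta))-\text{const})$. By Cauchy's estimates,
$$\|F^u_\Lambda-F^u\|_{C^{N+2}}\le\Lambda^{O(LN)}\eta\longrightarrow0.$$

*Step 3: exact jets.* By Step 1, there is a continuous map $p\mapsto u(p)$ on a closed ball of jets around $\kappa_0P$, with $u(\kappa_0P)=u^*$ and $J(F^{u(p)})=p$. The maps $p\mapsto J(F_\Lambda^{u(p)})$ are continuous and converge uniformly to the identity. By Brouwer's theorem, they take the value $\kappa_0P$ at points $p_\Lambda\to\kappa_0P$.

Take $u=u(p_\Lambda)$. The reduction of $F^u_\Lambda$ is $\text{const}+\kappa_0P(x)+O(\|x\|^{N+1})$, with a remainder bound independent of $\Lambda$. Thus $F^u_\Lambda$ has exactly one minimizer in a fixed neighbourhood of $0$, and it has $x=0$. Since $F^u_\Lambda\to F^{u^*}$ uniformly, this is its only global minimizer for large $\Lambda$.

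*Step 4: global optimality.* Let $Z\in\mathrm{MDS}(\Delta)$, and let $Y\in\mathcal T$ be nearest to $Z$. The gradient bound in (8) holds on all of $\mathcal T$. Lemma 2 therefore gives
$$\|Z-Y\|\le\Lambda^{O(LN)}\eta,\qquad\sigma_\Delta(Y)\le\sigma_\Delta(Y(0))+o(\eta).$$
The averages of $F^{u^*}$ in the last part of Lemma 3 are bounded below by a positive constant, because $F^{u^*}$ vanishes only at $0$. Hence no inner body of $Y$ is reflected.

Align the outer body of $Z$ by least squares, and then choose each $\theta_a$ by least squares. This shows that $Z$ is isometric to $Z(\theta,v)$, with $v\in\mathcal N$ and $\|v\|\lesssim\|Z-Y\|$. Consequently $v=v(\theta)$, and $\theta$ minimizes $F^u_\Lambda$. The minimizer of the stress is therefore unique.

By Lemma 1 and the transversality in Step 2, $(\theta,v)\mapsto E(Z(\theta,v))$ is a chart of $\mathcal E$ near this minimizer. The analytic Morse lemma with parameters, applied to $v$ and then to $y$, gives the stated normal form with $\kappa=\eta\kappa_0$. Rescaling the collection only rescales $\kappa$ and the coordinates $y$. For $P=x^{2j}$ we have $L=2$ and $K=O(j)$, so $n=O(j)$. ∎

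### A.4 Rates of convergence and limit laws

**Proof of Theorem 2.** (a) Put $t=\|E(\widehat\psi)-E(\psi)\|$. By (1) and the optimality of $\widehat\psi$, we have $g(t)\le2t\|D-\Delta\|$. The responses are bounded, so $t$ is bounded, and $g(t)\ge ct^\beta$ on bounded intervals. Hence $t\le C\|D-\Delta\|^{1/(\beta-1)}$. Hoeffding's inequality for the sample means completes the proof.

(b) Let $Z_t$ attain $g(t)$, and put
$$\Delta'=\Delta+\frac{g(t)}{t^2}\big(E(Z_t)-E(\psi)\big).$$
By (1), $\sigma_{\Delta'}(Z_t)-\sigma_{\Delta'}(\psi)=-g(t)$. Every $Z'\in\mathrm{MDS}(\Delta')$ therefore satisfies
$$-g(t)\ge\sigma_{\Delta'}(Z')-\sigma_{\Delta'}(\psi)\ge-\frac{2g(t)}t\|E(Z')-E(\psi)\|,$$
so $\|E(Z')-E(\psi)\|\ge t/2$.

The map $\mu\mapsto\Delta$ is a submersion at affinely independent points. Thus $\Delta'$ comes from some $\mu'$ with $\|\mu'-\mu\|\le Ct^{\beta-1}$. The Kullback–Leibler divergence between the two laws of the data is at most $Crt^{2\beta-2}$. Take $t=cr^{-1/(2\beta-2)}$ with $c$ small, so that their total variation distance is at most $1/2$. No estimate has error below $t/4$ for both collections, which proves the claim. ∎

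**Proof of Theorem 3.** When all dissimilarities are positive, a minimizer has distinct points [6]. If $d=1$, the cone $\mathcal E$ therefore coincides with a linear subspace near $E(\psi)$, and $g(t)=t^2$ for small $t$.

Let $d\ge2$. Theorem 1, with $N$ large, realizes the growth exponent of every polynomial.

Conversely, consider a regular collection. If $\sigma_\Delta(\psi)=0$, then $\beta=2$. Otherwise $\psi$ affinely spans $\mathbb R^d$. Indeed, if it did not, perturbing it in an unused direction would show that the quadratic form $\sum(1-c_{ij})(v_i-v_j)^2$ in (2) is nonnegative. Then (2) would make $\psi$ optimal in every dimension, forcing zero stress. So the stress is analytic in a chart of $\mathcal E$ at $E(\psi)$, and a Taylor polynomial of sufficiently high order has the same growth exponent.

For the limit law, apply Theorem 1 with $N=\beta$, and put $t_r=r^{-1/(2\beta-2)}$. By the delta method, $\sqrt r(D-\Delta)\Rightarrow G'$. This Gaussian vector is nondegenerate because $\mu\mapsto\Delta$ is a submersion.

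Let $(\widehat x,\widehat y)$ be the coordinates of $E(\widehat\psi)$. Theorem 2 gives $\widehat x=O_P(t_r)$. Stationarity in $y$ gives $\widehat y=O_P(r^{-1/2})=o_P(t_r)$. Let $A=\partial_xE(0,0)$, which is injective. By (1),
$$t_r^{-\beta}\big(\sigma_D(t_rx,\widehat y)-\sigma_D(0,\widehat y)\big)\ \Longrightarrow\ \kappa P(x)-2\langle A^TG',x\rangle,$$
uniformly for $x$ in compact sets. The limit has an almost surely unique minimizer, because the convex conjugate of $P$ is finite and hence differentiable almost everywhere. The tight sequence of minimizers $\widehat x/t_r$ therefore converges in distribution to it. Take $G=2A^TG'/\kappa$. ∎

Corollary 1 is the case $P(x)=x^{2j}$.

### A.5 Computing the perspective space

We reduce from the following problem. Its hardness follows by the repeated squaring method of [20]; we include the argument for completeness.

**Lemma 6.** *It is $\exists\mathbb R$-hard to decide whether a quartic form with integer coefficients takes a negative value.*

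**Proof.** It is $\exists\mathbb R$-hard to decide whether integer polynomials $f_i$ of degree at most $2$ have a common zero in the unit ball [19, Lemma 3.9]. Put $f=\sum f_i(x)^2+(\|x\|^2+x_0^2-1)^2$. By [14, Theorem 1], a nonzero minimum of an integer quartic on the ball of radius $2$ has absolute value at least $2^{-2^p}$, with $p\ge1$ polynomial in the input length. Outside that ball $f\ge9$. So $\min f=0$ if a common zero exists, and $\min f\ge2^{-2^p}$ otherwise.

Put $a_i=4^{-2^i}$ and
$$H(y)=(y_0-\tfrac14)^2+\sum_{i<p}(y_{i+1}-y_i^2)^2+(y_p^2+y_*^2-1)^2.$$
If $H\ge1/256$, then $y_p^2\le1+\sqrt H\le272H$. Otherwise induction gives $|y_i-a_i|\le2\sqrt H$, so $y_p^2\le2a_p^2+8H$. The infimum of $272H-y_p^2$ therefore lies in $[-2a_p^2,-a_p^2]$.

Hence $f+272H-y_p^2$ takes a negative value exactly when $\min f=0$. Homogenize it and clear denominators. ∎

**Proof of Theorem 4.** Membership in $\exists\mathbb R$ follows by introducing a variable for each square root.

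For hardness, let $P$ be an integer quartic form in $k$ variables. By polarization, $P=\sum_{a=1}^Mp_a\ell_a^4$, where $M=O(k^4)$, the $p_a$ are rational, and each $\ell_a$ is a signed sum of at most four variables. Arrange that $\ell_a(x)=x_a$ for $a\le k$. Take $L=2M+1$, let $K$ be a large constant multiple of $L$, and let $\Lambda=2^{C_0n}\lceil1+\sum|p_a|\rceil$.

We construct $\Delta$ so that $Y(0)$ is a global minimizer if $P\ge0$, and is not a local minimizer otherwise. Throughout, $\theta\in[-\pi,\pi]^{L-1}$.

*Step 1: the target function.* Pair body $a\le M$ with body $a'=a+M$. Put
$$y_a=\frac{\theta_a-\theta_{a'}}2,\qquad s_a=\frac{\theta_a+\theta_{a'}}2,\qquad x=(y_1,\dots,y_k).$$
Define a symmetric matrix $Q$ by $y^TQy=\sum_{a>k}(y_a-\ell_a(x))^2$, and put $\Phi=y^TQy+\|s\|^2$. We assign to each body a polynomial, which will be the radial force on it:
$$\begin{aligned}
G_a&=\tfrac12\sum_bQ_{ab}\,y_b(\theta_a-s_b)+\tfrac12(\theta_a^2-y_a^2),\\
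G_{a'}&=-\tfrac12\sum_bQ_{ab}\,y_b(\theta_{a'}-s_b)+\tfrac12(\theta_{a'}^2-y_a^2),\\
G_L&=\sum_{a\le M}p_a\theta_a^4+\Lambda^3\sum_{a<L}\theta_a^6.
\end{aligned}$$
Their sum is $F=\Phi+G_L$. Recall that $\theta_L=0$, and note that $4y_b(\vartheta-s_b)=(\vartheta-\theta_{b'})^2-(\vartheta-\theta_b)^2$. Thus, for every body $a$,
$$G_a=\sum_{b\ne a}g_{ab}(\theta_a-\theta_b)$$
with rational polynomials $g_{ab}$ of degree at most $6$.

For $a\le M$ we have $|\theta_a-\ell_a(x)|\le2\sqrt\Phi$, so $|\sum p_a\theta_a^4-P(x)|\le\Lambda\|\theta\|^3\sqrt\Phi$. It follows that
$$F\ge P(x)+\tfrac12\Phi+2\|\theta\|^6.\tag{9}$$
Every term of $G_a$ and $G_{a'}$ can be written with a factor $(Qy)_a$ or $s_b$. Hence
$$\max_{a\le L}|G_a|+\|\nabla F\|\le\Lambda^{O(1)}\big(\sqrt\Phi+\|\theta\|^3\big).\tag{10}$$

*Step 2: exact jets.* For bodies $a<b$, apply Lemma 4 to their smallest rings, with $g_1(\varphi)=g_{ab}(\varphi)$ and $g_2(\varphi)=g_{ba}(-\varphi)$. Call the resulting program $h^1$. Since $\chi=\chi_1+\chi_2$,
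$$|F_{h^1}-F|\le C_1\|\theta\|^7,\qquad C_1=\Lambda^{O(L)}.$$
On the smallest ring of body $a$, the radial and angular main terms in Lemma 3 sum to $\lambda_iG_a$ and $\lambda_i\partial_{\theta_a}F$, with errors at most $\Lambda^{O(L)}\|\theta\|^6$. Here $\partial_{\theta_L}F$ means $-\sum_{a<L}\partial_{\theta_a}F$.

*Step 3: confinement.* We next penalize large angles without disturbing these jets. Fix $a<L$. Let $\alpha_\rho$ be the weights of the eighth divided difference at the nine values $\rho^2$ of $B_a$. Let $\alpha'_{\rho'}$ be the corresponding weights for $B_L$. Consider the program $\alpha_\rho\alpha'_{\rho'}\chi^{13}$ on the ring pairs of these two bodies.

The means of the functions (5) are even in $\rho$ and in $\rho'$, as the substitution $\gamma\mapsto\gamma+\pi$ shows. They are therefore polynomials of degree at most $7$ in each of $\rho^2$ and $\rho'^2$, and either divided difference annihilates them. So on every ring, the main terms of Lemma 3 sum to $O(\varphi^7)$ in items 1 and 3, and to $O(\varphi^6)$ in item 2.

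To bound the value from below, write $(1-\zeta)^{13/2}(1-e^{\mathrm i\varphi}\zeta)^{1/2}=\sum_pb_p(\varphi)\zeta^p$. Parseval's identity gives
$$(\chi^{13}\star\chi)(\varphi)=\sum_{p\ge0}|b_p(\varphi)|^2\,(\rho^2)^p\,(\rho'^2)^{7-p}.$$
The divided differences remove the terms with $p\le7$. Each later term gets a positive coefficient, because $t^p$ and $t^{7-p}$ have positive eighth derivatives. The coefficient for $p=8$ is $\prod_{\rho'}\rho'^{-2}\ge\Lambda^{-O(L)}$. Also,
$$(1-\zeta)^{13/2}(1-e^{\mathrm i\varphi}\zeta)^{1/2}=\sum_{l\ge0}\binom{1/2}{l}(1-e^{\mathrm i\varphi})^l\zeta^l(1-\zeta)^{7-l},$$
so $b_8=\binom{1/2}{8}(1-e^{\mathrm i\varphi})^8$. This program therefore contributes at least $\Lambda^{-O(L)}\theta_a^{16}$.

Add these programs to $h^1$, for all $a<L$, with a sufficiently large integer factor of size $\Lambda^{O(L)}$. Call the sum $h$. Since $C_1\|\theta\|^7\le\|\theta\|^6+C_1^{10}\|\theta\|^{16}$, inequality (9) gives
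$$F_h\ge P(x)+\tfrac12\Phi+\|\theta\|^6,\qquad F_h=F+O(\|\theta\|^7).\tag{11}$$

*Step 4: correctness.* Put $\Delta=\Delta^0-\frac\eta2[h]$ and $S=\sigma_\Delta(Y(0))$. Lemmas 3 and 5, together with (10), give
$$|\sigma_\Delta(Y(\theta))-S-\eta F_h(\theta)|\le\Lambda^{O(L)}\eta^2\|\theta\|^7,\qquad\|\nabla\sigma_\Delta(Y(\theta))\|^2\le\Lambda^{O(L)}\eta^2\big(\Phi+\|\theta\|^6\big).$$

Suppose that $P(x)<0$ for some $x$. Take $\theta_a=-\theta_{a'}=t\ell_a(x)$, so that $\Phi=0$. Then $\sigma_\Delta(Y(\theta))-S=\eta t^4P(x)+O(t^6)$, which is negative for all small $t\ne0$.

Suppose instead that $P\ge0$. Let $Z$ be any configuration and $Y\in\mathcal T$ a nearest point. If $Y$ is isometric to some $Y(\theta)$, then Lemma 2 and (11) give
$$\sigma_\Delta(Z)-S\ge\big(\tfrac12\eta-\Lambda^{O(L)}\eta^2\big)\big(\Phi+\|\theta\|^6\big)\ge0.$$
Otherwise some inner body is reflected. By (11), the average of $F_h$ in Lemma 3 is then at least $\pi^6/7$. The gradient at $Y$ is at most $\Lambda^{O(L)}\eta$, so Lemma 2 gives $\sigma_\Delta(Z)-S\ge\eta-\Lambda^{O(L)}\eta^2>0$. Thus $Y(0)$ is a global minimizer.

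*Step 5: integer input.* The configuration $Y(0)$ and all ratios $\Delta_{ij}/E_{ij}(Y(0))$ are rational and computable in polynomial time. Hence so are $S$ and the positive definite Gram matrix $\Gamma$ from Lemma 5.

Rational Gaussian elimination writes $\Gamma=\sum_j\omega_jv_jv_j^T$, with rational vectors $v_j$ and positive rational $\omega_j$. A positive rational $a/b=ab/b^2$ is a sum of $O(\log(2ab))$ rational squares, by the binary expansion of $ab$. This produces rational points with Gram matrix $\Gamma$, and hence with distances $\Delta$. Multiply them and $Y(0)$ by a common denominator, and multiply $S$ by its square. The resulting instance proves all three hardness claims. ∎
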